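# POMDP Planning with Near-Optimal Guarantees for Every Sensor via Sparse Prior Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning in a partially observable Markov decision process (POMDP) is intractable in general, but takes quasipolynomial time under suitable assumptions on the observation channel, or *sensor*. In this paper, we determine the complexity of planning for every sensor, up to polylogarithmic factors in the exponent. We first introduce the *blindness index* $\kappa$ of a sensor, which is bounded under the usual observability and decoding assumptions. We then give one algorithm that plans in time $N^{O(\kappa\log^3(2\kappa)\log N)}$ for arbitrary transitions, where $N$ is the size of the problem. It does not need to know $\kappa$, and it covers overcomplete and multi-step observation models. Finally, we show under the non-uniform Exponential Time Hypothesis that, for each fixed sensor, planning requires circuits of size $\exp(\kappa/\mathrm{polylog}\,\kappa)$. This characterises the families of sensors that allow quasipolynomial planning.

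## 1 Introduction

Dynamic programming is efficient when the agent sees the state of the system it controls. In many applications the agent only receives noisy measurements, and planning is then PSPACE-hard even if the model is known [12]. The dynamics of a system can rarely be changed, whereas its sensor can often be chosen. It is therefore natural to ask which sensors make planning tractable whatever the dynamics.

Formally, a POMDP has $S$ states, $A$ actions, $O$ observations and horizon $H$. The first state $X_1$ has law $b_1$. At step $h$, the agent observes $Y_h\sim\mathbb O_h(\cdot|X_h)$ and chooses an action $a_h$ as a function of $Y_1,\dots,Y_h$. It earns $R_h(X_h,Y_h,a_h)\in[0,1]$, and the next state is drawn from $\mathbb T_h(\cdot|X_h,a_h)$. Deterministic policies suffice for optimality, and we consider no others.

We denote by $V^*$ the largest expected total reward. Given the model and $\varepsilon\in(0,1/2]$, *planning* consists in computing $V^*$ to within $\varepsilon$, together with a policy of value at least $V^*-\varepsilon$. We put $N=SAOH/\varepsilon$.

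For a sensor $\mathbb O$ and a law $\nu$ on the states, $\mathbb O\nu$ is the law of the observation. The classical assumption is $\gamma$-observability, where $\gamma\in(0,1]$:

$$\|\mathbb O\nu-\mathbb O\nu'\|_1\ge\gamma\|\nu-\nu'\|_1\quad\text{for all }\nu,\nu'.\tag{$\mathcal{OB}$}$$

It excludes every *overcomplete* sensor, that is, every sensor with fewer observations than states. Golowich, Moitra and Rohatgi [6] asked for assumptions giving planning guarantees in overcomplete POMDPs, and for multi-step generalisations of observability. We address both questions, as well as the more general one of finding the cost of planning with an arbitrary given sensor.

### 1.1 Related literature

Most guarantees for planning rest on *filter stability*: the posterior law of the state forgets its prior, so a short window of the history suffices. This holds under mixing assumptions on the transitions [10]. Assumption $(\mathcal{OB})$ was introduced in [5]. It was shown in [6] to give exponential stability for arbitrary transitions, and hence quasipolynomial planning. The same work proves that pairwise separation of the laws $\mathbb O(\cdot|x)$ does not suffice.

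Other results do not use forgetting. Burago et al. [2] treat deterministic sensors with a bounded number of states per observation. Closest to our work, Dobson, Jog and Shiu [4] obtain quasipolynomial planning for every fixed value of a decodability parameter, which can be computed by linear programming. They also show that the filter can forget slowly under an $\ell_2$ version of observability.

A third approach compresses the set of beliefs. Low-dimensional representations have long been used in practice [15], and Hsu et al. [7] bound the cost of planning by a covering number of the reachable beliefs. *Our algorithm belongs to this last approach, and the work lies in proving that a small cover exists.*

The proofs borrow several known ideas:

- hashing with random Fourier features [13,14];
- smooth localisation into functions with disjoint supports, from higher-order Cheeger inequalities [11];
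- the chain rule for information, as used for short-memory prediction in [16];
- the encoding of satisfiability by a hidden random clause, which goes back to [12] and underlies the lower bounds of [6].

### 1.2 Contributions of the paper

1. In Section 2, we define the blindness index $\kappa$ and bound it under the assumptions used in the literature.
2. In Section 3, we prove that the posterior after a short window depends on the prior only through a few linear features. This gives planning in time $N^{O(\kappa\log^3(2\kappa)\log N)}$, and a multi-step extension.
3. In Section 3.2, we prove a conditional lower bound $\exp(\kappa/\mathrm{polylog}\,\kappa)$ that holds for each sensor separately. We deduce a necessary and sufficient condition for quasipolynomial planning.
4. In Section 4, we describe the algorithm, which certifies its own accuracy, and compute the exponent for several sensors.

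## 2 The Blindness Index

Write
$$\mathfrak h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}=\tfrac12\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2$$
for the squared Hellinger distance. We will use the standard inequalities $\mathfrak h^2\le\mathrm{TV}\le\sqrt2\,\mathfrak h$ and $\mathrm{KL}\ge2\mathfrak h^2$. Logarithms are natural unless a base is given.

**Definition 1.** The *blindness index* $\kappa(\mathbb O)$ is the largest integer $m$ for which there are laws $\nu_1,\dots,\nu_m$ on the states, with pairwise disjoint supports, and a law $q$ on the observations such that
$$\mathfrak h^2(\mathbb O\nu_i,q)\le 1/m,\qquad i=1,\dots,m.$$

Thus $1\le\kappa(\mathbb O)\le S$. One can think of the $\nu_i$ as $m$ classes of states, so similar through the sensor that order $m$ independent observations are needed to tell them apart. In the remainder of this section, we relate the index to classical assumptions. The proofs are in Appendix B.

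### 2.1 Observable sensors

Besides $(\mathcal{OB})$, the literature on learning often assumes a lower bound on the smallest singular value of the sensor [9].

**Proposition 1.** Under $(\mathcal{OB})$, $\kappa(\mathbb O)\le 11/\gamma$. If instead $\|\mathbb Oz\|_2\ge\alpha\|z\|_2$ for all $z\in\mathbb R^S$, then $\kappa(\mathbb O)\le6/\alpha^2$.

### 2.2 Decodable sensors

The probability of guessing the state from one observation, under the least favourable prior, is
$$\rho(\mathbb O)=\min_\mu\sum_y\max_x\mu(x)\,\mathbb O(y|x).$$
This is the value of a linear programme. It measures decodability in the spirit of [4], and determines the index up to a square.

**Proposition 2.** For every sensor, $\dfrac1{14\sqrt{\rho(\mathbb O)}}\le\kappa(\mathbb O)\le\dfrac6{\rho(\mathbb O)}$.

Both ends are attained up to constants (Section 4.2).

## 3 Theoretical guarantees

We now state the main results, whose proofs are in Appendix A. The upper bounds also apply when only several consecutive observations are informative.

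**Definition 2.** For $1\le k\le H$, let $\kappa_k$ be the largest blindness index of the channel $X_h\mapsto(Y_h,\dots,Y_{h+k-1})$, over all $h\le H-k+1$ and all policies for these $k$ steps. The *index of the POMDP* is $K=\min_k k\kappa_k$. In particular, $K\le\max_h\kappa(\mathbb O_h)$.

A *window* of length $\ell$ starting at step $h$ is a sequence $w=(y_h,a_h,\dots,y_{h+\ell-1},a_{h+\ell-1})$. Let $T_w(x',x)$ be the probability of seeing these observations and ending in $X_{h+\ell}=x'$, when $X_h=x$ and these actions are played. The posterior obtained from a prior $b$ is $[T_wb]$, where $[p]=p/\|p\|_1$ and $[0]$ is the uniform law.

For a policy $\pi$ on these $\ell$ steps, $W(\pi)$ is the set of windows whose actions agree with $\pi$. Note that $\sum_{w\in W(\pi)}T_w$ is column-stochastic.

For integers $n,J\ge1$, put $t(n)=C_0\,n\lceil\log_2(2n)\rceil^3$, where $C_0$ is a large enough universal integer. Let $\mathcal G(n,J)$ be the set of priors with at most $288nJ+1$ nonzero entries, all multiples of $2^{-J}$.

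**Theorem 1.** Let $n\ge K$ and $J\ge1$, and let $\pi$ be a policy on $\ell=Jt(n)$ consecutive steps. There are subspaces $E_w\subset\mathbb R^S$ of dimension at most $288nJ$ such that, for the Euclidean distance,
$$\sum_{w\in W(\pi)}\sum_{x'}\operatorname{dist}\big(T_w(x',\cdot),E_w\big)\le S2^{-J}.\tag{1}$$
Moreover, for every prior $b$ there are priors $g_w\in\mathcal G(n,J)$ such that
$$\sum_{w\in W(\pi)}\|T_wb-T_wg_w\|_1\le3S2^{-J}.\tag{2}$$

The filter need not forget its prior: two absorbing states with the same observation law are never told apart. Theorem 1 says that what the filter remembers has low dimension.

**Theorem 2.** A deterministic algorithm, given any POMDP and $\varepsilon$, solves the planning problem in time
$$N^{O(K\log^3(2K)\log N)},$$
up to a factor polynomial in the bit length of the input. It is not given $K$.

Let us describe the main step of the proof. We attach a vector to the initial state and consider its conditional mean given the current state and the observations. We hash this mean smoothly into labels, in such a way that different labels come from disjoint sets of states. The observations can only carry a limited total amount of information on these labels.

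At some step, the sensor is therefore nearly blind to the label. By Definition 1, most of the probability must then lie on $O(\kappa)$ labels, so the conditional means cluster around $O(\kappa)$ points. Projecting these points out halves the left-hand side of (1).

### 3.1 Comparison to related literature

Under $(\mathcal{OB})$, Theorems 1.2 and 5.4 of [6] give the running times
$$H(OA)^{O(\gamma^{-4}\log(SH/\varepsilon))}\quad\text{and}\quad H(OA)^{O(\gamma^{-2}\log(SH/\varepsilon)\log(H\log(S)/\varepsilon))}.$$
Their Theorem 6.4 rules out time $(SAOH)^{o(\gamma^{-1}\log N)}$ under the Exponential Time Hypothesis. In this special case, Theorem 2 and Proposition 1 give $N^{O(\gamma^{-1}\log^3(2/\gamma)\log N)}$. That lower bound also shows that the factor $\log N$ in Theorem 2 cannot be removed, even for bounded $K$.

Theorem 2 does not need $(\mathcal{OB})$. It applies to overcomplete sensors, and by Definition 2 to models that are observable or decodable only over $k$ steps, under every policy. This answers the two questions of [6] recalled in the introduction.

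The fact that a fixed level of decodability allows quasipolynomial planning is due to [4]. Our results identify the exponent, which can lie far below $1/\rho$, and show that a condition of this kind is necessary. For particular classes, dedicated algorithms have a better dependence on $N$ than ours; an example is [2].

### 3.2 Optimality for every sensor

The lower bounds of [6] construct a hard sensor together with hard transitions. Here the sensor is arbitrary and fixed, and the planner may be designed for it. The appropriate model is then that of Boolean circuits, and we use the non-uniform Exponential Time Hypothesis:

$$\begin{gathered}\text{for some }c_0>0\text{ and all large }n,\text{ satisfiability of 3-CNF formulas}\\ \text{with at most }n\text{ clauses requires circuits of size }2^{c_0n}.\end{gathered}\tag{$\mathcal{ETH}$}$$

By the sparsification lemma [8], one may count variables instead of clauses.

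**Theorem 3.** Assume $(\mathcal{ETH})$. There are constants $\varepsilon_0,C,\kappa_0>0$ such that the following holds for every sensor $\mathbb O$ with $\kappa=\kappa(\mathbb O)\ge\kappa_0$. Consider POMDPs with two actions, horizon $\kappa$, and sensor $\mathbb O$ at every step, whose other parameters are given with $O(\log S)$ bits each. Any circuit that computes $V^*$ to within $\varepsilon_0$ from these parameters has size at least
$$\exp\big(\kappa/(\log\kappa)^C\big).$$

The hard instances pay a single reward, which depends on the hidden state. If rewards are required to be functions of the observations, as in [6], the same proof applies when this reward is displayed at the step where it is paid.

Theorems 2 and 3 together show that the logarithm of the cost of planning with $\mathbb O$, in the worst case over the dynamics, is $\kappa(\mathbb O)$ up to factors polylogarithmic in $N$.

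**Corollary 1.** Assume $(\mathcal{ETH})$. Let $\mathcal F$ be a family of sensors, each described by a number of bits polynomial in its number $S\ge2$ of states. The following are equivalent:

1. planning in POMDPs with sensors in $\mathcal F$ can be done in quasipolynomial time;
2. $\kappa(\mathbb O)\le\mathrm{polylog}(S)$ on $\mathcal F$;
3. $\rho(\mathbb O)\ge1/\mathrm{polylog}(S)$ on $\mathcal F$.

## 4 Algorithm and applications

### 4.1 Optimisation problem

Put $J=\lceil\log_2(12SH^2/\varepsilon)\rceil$. For a guess $n$ of the index, let $\ell=Jt(n)$ and $\mathcal G=\mathcal G(n,J)$. The *checkpoints* are the steps $h_j=1+j\ell\le H$, for $j=0,\dots,j^*$. Define finite sets of beliefs by $\mathcal B_0=\{b_1\}$ and
$$\mathcal B_{j+1}=\{[T_wg]:\ g\in\mathcal G,\ w\text{ a window of length }\ell\text{ starting at }h_j\}.$$

After a window $w$, a belief $b\in\mathcal B_j$ is replaced by $b^w=[T_w\hat g]$, where
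$$\hat g\in\arg\min_{g\in\mathcal G}\big\|[T_wg]-[T_wb]\big\|_1.\tag{$\mathcal P$}$$
We call this step *sparse prior matching*, and solve it by enumeration.

Let $\hat V_{j^*}(b)$ be the exact optimal value of the remaining steps, of which there are at most $\ell$. For $j<j^*$ and $b\in\mathcal B_j$, let $R_j(b,\pi)$ be the expected reward of $\pi$ over the next $\ell$ steps, and set
$$\hat V_j(b)=\max_\pi\Big\{R_j(b,\pi)+\sum_{w\in W(\pi)}\|T_wb\|_1\,\hat V_{j+1}(b^w)\Big\}.\tag{3}$$
The output policy stores $b$, plays a maximiser of (3), and replaces $b$ by $b^w$. At the last checkpoint it plays optimally for $b$.

The algorithm also computes the residual
$$\mathrm{res}=\max_{j<j^*,\ b\in\mathcal B_j}\ \max_\pi\sum_{w\in W(\pi)}\|T_wb\|_1\,\big\|[T_wb]-b^w\big\|_1,\tag{4}$$
with $\mathrm{res}=0$ if $j^*=0$. The objectives in (3) and (4) are sums over the nodes of the tree of windows. Both maxima over $\pi$ are thus found by backward induction on this tree.

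We try $n=1,2,4,\dots$ and stop as soon as $\mathrm{res}\le\varepsilon/(2H^2)$. We then return $\hat V_0(b_1)$ and the policy above.

### 4.2 Examples

**Aliased states.** Suppose that the sensor is deterministic and that its largest fibre has $n$ states. Point masses on this fibre give $\kappa\ge n$. Guessing uniformly in the observed fibre gives $\rho\ge1/n$. Hence $n\le\kappa\le6n$.

**Noisy position.** The state is a point of the torus $(\mathbb Z/L\mathbb Z)^p$. The sensor adds a noise uniform on $\{0,\dots,v-1\}^p$, where $v$ divides $L$. The uniform laws on the $v^p$ residue classes modulo $v$ all give a uniform observation, and $\rho\ge v^{-p}$. Hence $v^p\le\kappa\le6v^p$: the exponent is the volume of the noise.

**Decoys.** Let $S\ge n^2$. The sensor returns the true state and $n-1$ independent uniform states, in random order. Then $1/n\le\rho\le2/n$, as for aliased states up to a factor two. However, $\sqrt n/20\le\kappa\le32\sqrt n$ (Appendix B). The exponent is $\sqrt n$ here and $n$ in the first example, so it is not determined by the decoding probability.

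## 5 Conclusion

We introduced the blindness index of a sensor and showed that it is the exponent of planning, up to polylogarithmic factors. The upper bound is unconditional and extends to multi-step observations. The lower bound holds for each sensor under $(\mathcal{ETH})$.

We have not optimised the logarithmic factors, and our bounds do not separate polynomial from quasipolynomial time. It also remains open whether the index can be approximated efficiently more closely than by Proposition 2.

## A Proofs

### A.1 Proof of Theorem 1

We write $\mathsf H$ for entropy and $I$ for mutual information. We first turn Definition 1 into an inequality on information.

**Lemma A.1.** Let $\kappa\ge\kappa(\mathbb O)$ be an integer. Let $L,X,Y$ take finitely many values, with $Y\sim\mathbb O(\cdot|X)$ given $(L,X)$. Let $\mathcal C$ be a set of labels such that the laws of $X$ given $L=c$, for $c\in\mathcal C$ of positive probability, have disjoint supports. If $p$ is the law of $L$, then for every $\theta>0$,
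$$\mathbb P\big(L\in\mathcal C,\ p(L)\le\theta\big)\le\kappa\,\big(3\theta+I(L;Y)\big).$$

*Proof.* Denote the left-hand side by $a$. Merge the labels $c\in\mathcal C$ with $p(c)\le\theta$ greedily into groups of probability in $[\theta,2\theta)$, leaving a remainder of probability less than $\theta$. For a group $G$, let $\nu_G$ be the law of $X$ given $L\in G$. These laws have disjoint supports.

Let $q$ be the law of $Y$. By Definition 1, at most $\kappa$ groups satisfy $\mathfrak h^2(\mathbb O\nu_G,q)\le1/(\kappa+1)$. The other groups have total probability at least $a-(2\kappa+1)\theta\ge a-3\kappa\theta$. Each of them satisfies $\mathrm{KL}(\mathbb O\nu_G\|q)\ge2/(\kappa+1)\ge1/\kappa$. By data processing,
$$I(L;Y)\ge\sum_G\mathbb P(L\in G)\,\mathrm{KL}(\mathbb O\nu_G\|q)\ge\frac{a-3\kappa\theta}\kappa.\qquad\square$$

Call a finite-valued sequence $(X_0,Y_1,X_1,\dots,Y_t,X_t)$ a *$\kappa$-process* if, with $F_s=(Y_1,\dots,Y_s)$:

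- given the whole past, the law of $(Y_{s+1},X_{s+1})$ depends only on $(X_s,F_s)$;
- for each value of $F_s$, the channel $X_s\mapsto Y_{s+1}$ has blindness index at most $\kappa$.

**Lemma A.2.** Consider a $\kappa$-process of length $t=t(\kappa)$, and a Euclidean vector $U=u(X_0)$ with $\|U\|_2\le1$. There is a subspace $E$ of dimension at most $288\kappa$, depending only on $F_t$, such that
$$\mathbb E\operatorname{dist}\big(\mathbb E[U|X_t,F_t],\,E\big)\le\tfrac12.$$

*Proof.* Put $U_s=\mathbb E[U|X_s,F_s]$. Given $(X_s,F_s)$, the pair $(Y_{s+1},X_{s+1})$ is independent of $X_0$. Hence $\mathbb E[U|X_s,X_{s+1},F_{s+1}]=U_s$, and
$$U_{s+1}=\mathbb E[U_s|X_{s+1},F_{s+1}].\tag{5}$$
It follows that $\mathbb E\|U_s-U_{s+1}\|_2^2=\mathbb E\|U_s\|_2^2-\mathbb E\|U_{s+1}\|_2^2$, so
$$\sum_{s<t}\mathbb E\|U_s-U_{s+1}\|_2^2\le1.\tag{6}$$

Let $r=288\kappa$ and $d=\lceil5\log(16r)\rceil$. Draw the random map $\Psi$ of Lemma C.1 with this value of $d$, independently of the process. Then draw labels $L_s\sim\Psi(U_s)$ with fresh randomness.

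*Step 1: the law of the label moves little under the transitions.* Given $(F_{s+1},\Psi)$, the difference between the laws of $L_s$ and $L_{s+1}$ is
$$\mathbb E\big[\Psi(U_s)-\Psi(U_{s+1})\,\big|\,F_{s+1},\Psi\big].$$
By (5), the first-order term $D\Psi(U_{s+1})(U_s-U_{s+1})$ has conditional mean zero. Let $\tau_s$ be the expected total variation distance between these two laws. Lemma C.1(iv) and (6) give
$$\sum_{s<t}\tau_s\le528\,d^2.\tag{7}$$

*Step 2: some observation says little about the label.* Let $p,p'$ be laws on $3^d$ points, at total variation distance $\tau$. A maximal coupling and Fano's inequality give
$$\mathsf H(p')-\mathsf H(p)\le\tau d\log3+\tau\log(e/\tau)\le\tau(d\log3+\log t)+1/t.$$
The last step uses $\max_{\tau>0}\tau\log(e/(t\tau))=1/t$.

Put $e_s=\mathsf H(L_s|F_s,\Psi)$ and $I_s=I(L_s;Y_{s+1}|F_s,\Psi)$. Then
$$I_s=e_s-\mathsf H(L_s|F_{s+1},\Psi)\le e_s-e_{s+1}+\tau_s(d\log3+\log t)+1/t.$$
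Summing and using (7), we get
$$\sum_{s<t}I_s\le d\log3+1+528\,d^2(d\log3+\log t).$$
Since $d=O(\log2\kappa)$, the right-hand side is at most $t/(32\kappa)$ when $C_0$ is large enough. We fix $s<t$ with $I_s\le1/(32\kappa)$.

*Step 3: the vectors $U_s$ cluster.* Let $\theta=1/(96\kappa)$. Call a label *light* if its probability given $(F_s,\Psi)$ is at most $\theta$, and *heavy* otherwise. Clean labels are defined in Appendix C.

Given $(F_s,\Psi)$, the vector $U_s$ is a function of $X_s$. By Lemma C.1(i), distinct clean labels therefore come from disjoint sets of states. Applying Lemma A.1 conditionally and averaging, we obtain
$$\mathbb P(L_s\text{ is clean and light})\le\kappa(3\theta+I_s)\le\tfrac1{16}.\tag{8}$$

Given $(F_s,\Psi)$, draw $r$ further independent copies $(U^{(i)},L^{(i)})$ of $(U_s,L_s)$. The family of vectors $(U_s,U^{(1)},\dots,U^{(r)})$ is independent of $\Psi$. Each of the following events has probability at most $1/16$.

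- The label $L_s$ is not clean. This is Lemma C.1(ii).
- It is clean and light. This is (8).
- It is heavy and differs from every $L^{(i)}$. The probability is at most $(1-\theta)^r\le e^{-3}$.
- It is clean and equals some $L^{(i)}$ with $\|U_s-U^{(i)}\|_2\ge1/4$. By Lemma C.1(iii), the probability is at most $r(4/5)^d\le re^{-d/5}$.

Outside these events, some $U^{(i)}$ is within $1/4$ of $U_s$. As $\|U_s\|_2\le1$, we deduce
$$\mathbb E\operatorname{dist}\big(U_s,\operatorname{span}(U^{(1)},\dots,U^{(r)})\big)\le\tfrac14+\tfrac14.$$

The copies are independent of $U_s$ given $F_s$. For each value of $F_s$, we fix a realisation of them that minimises the conditional expected distance. This defines a subspace $E$, depending only on $F_s$, with $\mathbb E\operatorname{dist}(U_s,E)\le1/2$. By (5) and Jensen's inequality, $\mathbb E\operatorname{dist}(U_j,E)$ is nonincreasing for $j\ge s$. $\square$

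We can now prove Theorem 1.

*Proof of (1).* Choose $k$ with $K=k\kappa_k$, and put $\kappa=\kappa_k$. Group the steps into *stages* of $k$ steps, and the stages into *blocks* of $t(\kappa)$ stages. Since $t(n)\ge k\,t(\kappa)$, the window contains $J$ blocks. Under any policy and any initial law, the states at the boundaries of the stages of a block, with the observations of each stage, form a $\kappa$-process.

We construct $E_w$ for prefixes $w$ made of $j$ blocks, by induction on $j$. For the empty prefix, $T_w$ is the identity and we take $E_w=\{0\}$. The sum in (1) is then $S$.

Given $w$ and $E_w$, let $z_x$ be the projection of the row $T_w(x,\cdot)$ on $E_w^\perp$, and let $Z_w=\sum_x\|z_x\|_2$. If $Z_w=0$, we keep $E_w$ for all extensions of $w$. Otherwise, run the next block under the continuation of $\pi$ after $w$, with
$$\mathbb P(X_0=x)=\|z_x\|_2/Z_w,\qquad u(x)=z_x/\|z_x\|_2.$$

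For an outcome $w'$ of this block, we have $T_{ww'}=T_{w'}T_w$. The projection of its row $x'$ on $E_w^\perp$ is thus
$$\sum_xT_{w'}(x',x)z_x=Z_w\,\mathbb P(X_t=x',w')\;\mathbb E[U|X_t=x',w'].$$
Let $E_{ww'}$ be the sum of $E_w$ and of the subspace given by Lemma A.2. Then
$$\sum_{w'}\sum_{x'}\operatorname{dist}\big(T_{ww'}(x',\cdot),E_{ww'}\big)\le Z_w/2.$$

Each block therefore halves the sum and adds at most $288\kappa\le288n$ dimensions. After $J$ blocks we keep the subspaces fixed. The remaining steps do not increase the sum, by the triangle inequality and because $\sum_{w'}T_{w'}$ is column-stochastic. $\square$

*Proof of (2).* Use the projection on $E_w$ as a feature map. By Carathéodory's theorem, there is a prior $g'_w$ with at most $\dim E_w+1$ atoms that has the same projection as $b$. The vector $b-g'_w$ is orthogonal to $E_w$ and has Euclidean norm at most $\sqrt2$. Hence (1) gives
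$$\sum_w\|T_w(b-g'_w)\|_1\le\sqrt2\,S2^{-J}.$$

Round each entry of $g'_w$ up or down to a multiple of $2^{-J}$, keeping the sum equal to one. This gives $g_w\in\mathcal G(n,J)$, and
$$\sum_w\|T_w(g'_w-g_w)\|_1\le2^{-J}\sum_w\sum_{x',x}T_w(x',x)=S2^{-J}.\qquad\square$$

### A.2 Theorem 2

*Correctness.* The value of a fixed policy from a given step is linear in the law of the current state, with coefficients in $[0,H]$. It is therefore $H$-Lipschitz for the $\ell_1$ norm. So is the optimal value $V_j^*$ from checkpoint $j$, as a maximum of such functions.

The function $V_j^*$ satisfies (3) with $V^*_{j+1}([T_wb])$ in place of $\hat V_{j+1}(b^w)$. Hence
$$\max_{\mathcal B_j}|\hat V_j-V_j^*|\le\max_{\mathcal B_{j+1}}|\hat V_{j+1}-V_{j+1}^*|+H\,\mathrm{res},$$
and $|\hat V_0(b_1)-V^*|\le H^2\,\mathrm{res}$.

Let $Q_j(b;b')$ be the value of the output policy from checkpoint $j$ when it stores $b$ and the state has law $b'$. If $\pi$ is the chosen maximiser of (3), then
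$$Q_j(b;b)=R_j(b,\pi)+\sum_{w\in W(\pi)}\|T_wb\|_1\,Q_{j+1}\big(b^w;[T_wb]\big).$$
Replacing the last argument by $b^w$ changes the sum by at most $H\,\mathrm{res}$. The same induction gives $|Q_0(b_1;b_1)-\hat V_0(b_1)|\le H^2\,\mathrm{res}$. When the algorithm stops, both of its outputs are thus accurate to within $\varepsilon$.

*Termination.* Nonnegative vectors $p,p'$ satisfy $\|p\|_1\,\|[p]-[p']\|_1\le2\|p-p'\|_1$. If $n\ge K$, this inequality, (2) and $(\mathcal P)$ give
$$\mathrm{res}\le6S2^{-J}\le\varepsilon/(2H^2).$$
The algorithm therefore stops at some $n<2K$.

*Running time.* We have $J=O(\log N)$ and
$$|\mathcal G|\le\big(S(2^J+1)\big)^{288nJ+1}=N^{O(n\log N)},\qquad(AO)^\ell=N^{O(n\log^3(2n)\log N)}.$$
Moreover, $|\mathcal B_j|\le|\mathcal G|(AO)^\ell$. The number of arithmetic operations is polynomial in these quantities and in $N$.

To keep the bit lengths within the same bound, we can run the algorithm with $\varepsilon/2$ and round each table $\hat V_j$ to within $\varepsilon/(4H)$. This adds at most $\varepsilon/4$ to each of the two errors above. $\square$

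### A.3 Theorem 3

We use the quasilinear PCP theorem [1,3] in the following form. There are constants $g\in(0,1/2)$ and $c_1$, and a polynomial-time map on 3-CNF formulas, with three properties:

- for large $n$, a formula with at most $n$ clauses is mapped to one with at most $n(\log n)^{c_1}$ clauses;
- satisfiable formulas are mapped to satisfiable formulas;
- if the input is unsatisfiable, every assignment violates at least a fraction $2g$ of the output clauses.

Let $m$ be the largest power of two not exceeding $g^2\kappa/96$, and let $n=\lfloor m/(\log m)^{c_1}\rfloor$. Apply the map to a formula with at most $n$ clauses. Repeat the resulting list of clauses cyclically until it has exactly $m$ entries. Complete copies make up at least half of this list. In the unsatisfiable case, every assignment thus violates at least a fraction $g$ of it. We number the variables within $\{1,\dots,3m\}$.

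*The classes.* Take $q$ and $m+1\le\kappa$ of the laws in Definition 1, denoted $\nu_0,\dots,\nu_m$. Round their entries to multiples of $2^{-\lceil2\log_2S\rceil}$, preserving their sums and not enlarging their supports. Each law moves by at most $1/S\le1/\kappa$ in total variation. By the triangle inequality for $\mathfrak h$, we now have $\mathfrak h^2(\mathbb O\nu_i,q)\le4/\kappa$.

A state has *class* $i\ge1$ if it is in the support of $\nu_i$, and class $0$ otherwise.

*The POMDP.* The initial law is $m^{-1}\sum_{i\ge1}\nu_i$. At step $h\le3m$, the action assigns a value to variable $h$. From class $i\ge1$, the next state is drawn from $\nu_0$ if this value satisfies clause $i$, and from $\nu_i$ otherwise. From class $0$, it is drawn from $\nu_0$.

At step $3m+1\le\kappa$, the reward is $1$ if the class is $0$. All other rewards are zero, and later transitions are fixed arbitrarily.

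*Its value.* If the formula is satisfiable, then $V^*=1$.

Suppose that it is not. Fix a policy and an initial class $i$. Given $Y_1,\dots,Y_{h-1}$, the class $j$ at step $h$ is determined, and $X_h$ is a fresh draw from $\nu_j$. The conditional law of $Y_h$ is therefore $\mathbb O\nu_j$.

Let $P_i$ be the law of $(Y_1,\dots,Y_{3m})$. Summing over the observations one at a time, from the last to the first, gives
$$1-\mathfrak h^2(P_i,q^{\otimes3m})\ge(1-4/\kappa)^{3m}\ge1-12m/\kappa.$$
Hence $\mathrm{TV}(P_i,q^{\otimes3m})\le\sqrt{24m/\kappa}\le g/2$.

Under $q^{\otimes3m}$, the assignment produced by the policy does not depend on $i$. It then satisfies a uniformly chosen clause with probability at most $1-g$. Consequently $V^*\le1-g/2$, and accuracy $\varepsilon_0=g/5$ distinguishes the two cases.

*Circuit size.* The laws $\nu_i$ do not depend on the formula. Each bit describing the POMDP is either constant or a function of a single entry of the table recording which literals occur in which clauses. This table and its negation are computed with $\mathrm{poly}(m)$ gates, however large $S$ is.

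A planning circuit of size $\Lambda$ thus decides satisfiability for $n$ clauses with $\Lambda+\mathrm{poly}(m)$ gates. By $(\mathcal{ETH})$, $\Lambda\ge2^{c_0n}-\mathrm{poly}(m)$. This exceeds $\exp(\kappa/(\log\kappa)^{c_1+1})$ for large $\kappa$. $\square$

### A.4 Corollary 1

Statements 2 and 3 are equivalent by Proposition 2, and statement 2 implies statement 1 by Theorem 2.

The instances of Theorem 3 have length polynomial in $S$, since $\kappa\le S$. Under statement 1, they are solved by circuits of size $\exp(\mathrm{polylog}\,S)$. Hence either $\kappa<\kappa_0$ or $\kappa/(\log\kappa)^C\le\mathrm{polylog}\,S$, which gives statement 2. $\square$

## B Properties of $\kappa$

Let $m=\kappa(\mathbb O)$, take $\nu_i$ and $q$ as in Definition 1, and put $P_i=\mathbb O\nu_i$. Define $\Delta(y)\ge0$ by $\Delta(y)^2=\sum_i(\sqrt{P_i(y)}-\sqrt{q(y)})^2$. Then
$$\sum_y\Delta(y)^2\le2,\qquad\sqrt{P_i}\le\sqrt q+\Delta.\tag{9}$$

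For a prior $\mu$, let $\mu^Y$ be the posterior given the observation. The sum defining $\rho$ equals $\mathbb E\|\mu^Y\|_\infty$, which is at least $\mathbb E\|\mu^Y\|_2^2$.

*Proof of Proposition 2.* For the upper bound, take $\mu=m^{-1}\sum_i\nu_i$. The supports are disjoint, so by (9),
$$\rho\le\frac1m\sum_y\max_iP_i(y)\le\frac1m\sum_y\big(2q(y)+2\Delta(y)^2\big)\le\frac6m.$$

For the lower bound, let $\mu$ attain $\rho$, so that $\|\mu\|_2^2\le\mathbb E\|\mu^Y\|_2^2\le\rho$. Let $f$ be a uniformly random map from the states to $M=96m$ labels. Put $L=f(X)$ with $X\sim\mu$, and let $p$ be the law of $L$ given $f$.

We have $\mathbb E\,p(L)\le\rho+1/M$. With $\theta=1/(12m)$, Markov's inequality gives $\mathbb P(p(L)>\theta)\le12m\rho+1/8$. Since the Shannon entropy dominates the collision entropy,
$$I(L;Y|f)\le\mathbb E\log\Big(M\sum_c\mathbb P(L=c|Y,f)^2\Big)\le\log(1+M\rho)\le96m\rho.$$
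Apply Lemma A.1 with $\mathcal C$ the set of all labels, and average over $f$. We get $7/8-12m\rho\le1/4+96m^2\rho$. Thus $108m^2\rho\ge5/8$, and $m\ge1/(14\sqrt\rho)$. $\square$

*Proof of Proposition 1.* Let $z=\sum_{j\le m/2}\sigma_j(\nu_{2j-1}-\nu_{2j})$, with independent uniform signs $\sigma_j$. This vector sums to zero and $\|z\|_1\ge m-1$. By $(\mathcal{OB})$ and (9),
$$\gamma(m-1)\le\mathbb E\|\mathbb Oz\|_1\le\sum_y\Big(\sum_j(P_{2j-1}-P_{2j})^2\Big)^{1/2}\le2\sqrt2\sum_y\Delta\,(\sqrt q+\Delta)\le2\sqrt2(\sqrt2+2)<10.$$
Hence $m\le11/\gamma$.

For the second claim, $\mathbb E\|\mu^Y\|_2$ is the sum of the Euclidean norms of the rows of $\mathbb O\operatorname{diag}(\mu)$. This sum is at least the nuclear norm of that matrix, which is at least $\alpha\operatorname{tr}\operatorname{diag}(\mu)=\alpha$. Therefore $\rho\ge\alpha^2$, and Proposition 2 applies. $\square$

*The sensor with decoys.* Guessing the first entry of the list shows that $\rho\ge1/n$. Under the uniform prior, the list $(y_1,\dots,y_n)$ is uniform, and the best guess succeeds with probability equal to the largest multiplicity divided by $n$. This multiplicity is at most one plus the number of colliding pairs, so its mean is at most $2$. Hence $\rho\le2/n$, and $\kappa\ge\sqrt n/20$ by Proposition 2.

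If $z$ sums to zero, then $\|\mathbb Oz\|_1=n^{-1}\mathbb E|\sum_lSz(y_l)|$, with the $y_l$ independent and uniform. Symmetrisation and Khintchine's inequality give
$$\|\mathbb Oz\|_1\ge\frac1{2\sqrt2\,n}\,\mathbb E\Big(\sum_lS^2z(y_l)^2\Big)^{1/2}\ge\frac{\|z\|_1}{\sqrt{8n}}.$$
Proposition 1 now gives $\kappa\le32\sqrt n$.

## C Random Fourier labels

A label is an element of $\{0,1,\perp\}^d$. It is *clean* if it belongs to $\{0,1\}^d$. The following construction is a smooth variant of the binary codes of [13].

**Lemma C.1.** For every $d\ge1$, there is a random $C^2$ map $\Psi$ from a Euclidean space to the laws on $\{0,1,\perp\}^d$ such that, for all $v,v'$:

(i) $\Psi(v)$ gives positive mass to at most one clean label;

(ii) the expected mass that $\Psi(v)$ gives to the other, unclean labels is at most $1/16$;

(iii) if $\|v-v'\|_2\ge1/4$, then $\mathbb E\sum_{c\text{ clean}}\Psi(v)(c)\,\Psi(v')(c)\le(4/5)^d$;

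(iv) $\mathbb E\|\Psi(v')-\Psi(v)-D\Psi(v)(v'-v)\|_1\le1056\,d^2\|v'-v\|_2^2$.

*Proof.* Put $\eta=1/(64d)$. Let $\varphi$ be $1$-periodic, equal to $0$ on $[1/2,1]$ and to $1$ on $[\eta,1/2-\eta]$. On the two remaining intervals, interpolate by rescaled copies of $6x^5-15x^4+10x^3$. Then $\varphi$ is $C^2$, takes values in $[0,1]$, and satisfies $\int_0^1|\varphi'|=2$ and $\int_0^1|\varphi''|\le8/\eta$.

Define a law on $\{0,1,\perp\}$ by
$$\psi(\xi)=\big(\varphi(\xi),\ \varphi(\xi+\tfrac12),\ 1-\varphi(\xi)-\varphi(\xi+\tfrac12)\big).$$
It satisfies $\int_0^1\|\psi'\|_1\le8$ and $\int_0^1\|\psi''\|_1\le2048d$. Draw standard Gaussian vectors $\omega_l$ and phases $\beta_l$ uniform on $[0,1]$, all independent, and set
$$\Psi(v)=\bigotimes_{l=1}^d\psi\big(\langle\omega_l,v\rangle+\beta_l\big).$$
For fixed $v$, and given the $\omega_l$, the $d$ arguments are independent and uniform modulo one.

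(i) The first two entries of $\psi$ are never both positive.

(ii) The third entry vanishes outside a set of measure $4\eta=1/(16d)$. A union bound over $l$ concludes.

(iii) The expectation is a product over $l$. Let $Z=\langle\omega_l,v'-v\rangle$. Each factor is at most the probability that a uniform point of the circle and its translate by $Z$ lie in the same half, namely $1-2\,\mathbb E\operatorname{dist}(Z,\mathbb Z)$. Since $\operatorname{dist}(z,\mathbb Z)\ge\sin^2(\pi z)/\pi$,
$$2\,\mathbb E\operatorname{dist}(Z,\mathbb Z)\ge\frac{1-\mathbb E\cos(2\pi Z)}\pi\ge\frac{1-e^{-\pi^2/8}}\pi\ge\frac15.$$

(iv) Put $G(\lambda)=\Psi(v+\lambda(v'-v))$ and $Z_l=\langle\omega_l,v'-v\rangle$. Let $\xi_l$ be the argument of the $l$-th factor of $G(\lambda)$. The $\ell_1$ norm is multiplicative under tensor products, so
$$\|G''(\lambda)\|_1\le\sum_lZ_l^2\|\psi''(\xi_l)\|_1+\sum_{l\ne l'}|Z_lZ_{l'}|\,\|\psi'(\xi_l)\|_1\|\psi'(\xi_{l'})\|_1.$$
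The expectation of the right-hand side is at most $(2048+64)\,d^2\|v'-v\|_2^2$. The remainder in (iv) equals $\int_0^1(1-\lambda)G''(\lambda)\,d\lambda$, which gives the claim. $\square$
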